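# Class Proportion Estimation and Anomaly Rejection When No Class Is Labeled

Claude

*Autonomous unpublished manuscript*

## Abstract

A class that is missing from the training data can still be counted and rejected, provided the other classes are labeled. This work asks what happens when every class enters that way. The learner sees unlabeled batches of size $n$ with randomly shifting class proportions, and a fraction $r$ of the batches introduce a new class. Under an anchor set condition, we determine up to logarithmic factors the minimax error for the proportions of the $M$ classes in the current batch. For $r\le 1/2$ it is $\sqrt{M/n}$, the error of labeling the whole batch and counting. For $1/2<r<1$ it is $(M/n)^{1-r}$, until it falls to the weight of a single class. For $r=1$ it is $1/\log(n/M)$, and chaining a one-anomaly method can never beat this last rate. The same upper bounds hold for the excess risk of a classifier that rejects the newest class. The proofs rest on sharp bounds for the small singular values of staircase random matrices.

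## 1 Introduction

Sanderson and Scott (2014) showed that one class may be absent from the training data. From labeled examples of the other classes and an unlabeled test sample, they consistently solve two problems. Class proportion estimation (CPE) asks for the class proportions of the test sample. Multiclass anomaly rejection (MCAR) asks for a classifier that recognizes the known classes and rejects the absent one.

A deployed system meets new classes repeatedly, so today's anomaly becomes tomorrow's known class. That class is known only through an estimate, whose errors are passed on to every later class. This work determines how far the process can go without labels.

We first state the problem, counting time backwards. There are $T$ batches, and batch 1 is the current one. There are $M$ classes with unknown distributions $P_1,\dots,P_M$ on a space $\mathcal X$. Class $j$ arrived in batch $b_j$ and is present in batches $t\le b_j$, where
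$$1=b_1<b_2<\dots<b_M=T.$$
Thus class 1 has just arrived and is the anomaly class. Batch $t$ is an unlabeled sample
$$X^t_1,\dots,X^t_n\overset{iid}{\sim}F_t:=\sum_j\pi_{tj}P_j,\qquad \pi_{tj}=\frac{w_jZ_{tj}}{\sum_i w_iZ_{ti}}. \tag{1}$$
Here $w_j$ is the unknown popularity of class $j$, and $Z_{tj}$ is an unobserved random fluctuation, with $Z_{tj}=0$ for $t>b_j$. Given $Z$, the batches are independent. The goals are to estimate the current proportions $\pi_j:=\pi_{1j}$ and to classify draws from $F_1$.

The difficulty depends on the *arrival rate* $r$, the fraction of batches that bring a new class. For $n\ge M$ define
$$
\rho_r(M,n)=\begin{cases}
\sqrt{M/n}, & 0<r\le 1/2,\\[2pt]
\min\Big\{(M/n)^{1-r},\ \sqrt{M^{r/(1-r)}/n}\Big\}, & 1/2<r<1,\\[2pt]
1/\log(en/M), & r=1,
\end{cases}
$$
and set $\rho_r=1$ for $n<M$. When $r=1$ we assume $n\le e^{\sqrt M}$ throughout.

Our main result is that $\rho_r$ is the minimax $\ell_1$ error of CPE, up to logarithmic factors, when the anchor sets come from a fixed VC class. It has three consequences.

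- Errors need not accumulate. For fixed accuracy, a batch size nearly linear in $M$ suffices at every arrival rate.
- The absence of labels costs only logarithmic factors if $r\le1/2$, and changes the exponent if $r>1/2$.
- Estimating each class from its arrival batch, by subtracting the earlier estimates, is exponentially wasteful. For large $M$ it needs $Me^{\Omega(1/\epsilon)}$ points per batch to reach error $\epsilon$, whatever the value of $r$.

We also give a discrimination rule for MCAR with the same upper bound. For $1/2\le r<1$, its batch size is nearly optimal at the accuracy where the anomaly class matters.

Technically, we reduce both problems to a linear system whose coefficients are a noisy version of $Z$. The zeros of $Z$ form a staircase, which makes it badly conditioned. The main work is to count its small singular values and to show that they affect mostly the newest classes.

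## 2 Related Work

Blanchard et al. (2010) introduced the distribution-free mixture proportion estimator on which Sanderson and Scott (2014) build, and Scott (2015) gave its rate under an anchor set condition. Garg et al. (2022) studied the same multiclass problem as open set label shift, and observed that errors accumulate across classes. Qian et al. (2023) treat a new class in an online stream. All of these works have labeled data for the known classes. In open world recognition (Bendale and Boult, 2015) classes are added repeatedly, but each is labeled before it is added.

The closest results on recovering all classes from unlabeled mixtures are those of Katz-Samuels et al. (2019) and Roberts et al. (2022), who treat a fixed full-rank matrix of proportions. On a finite alphabet, (1) is a topic model with anchor words. There, Arora et al. (2012) give bounds polynomial in a condition number, and Bing et al. (2020) and Ke and Wang (2024) obtain minimax rates for well-conditioned topic weights. In our problem the condition number grows like an arbitrarily large power of $M$ as $r\to1$, and exponentially at $r=1$. Condition-number bounds therefore cannot give $\rho_r$.

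Staircase matrices with centered complex Gaussian entries realize the Muttalib–Borodin ensembles (Borodin, 1998; Forrester and Wang, 2017; Cheliotis, 2018). The exponent in Section 3 agrees with their known hard-edge scaling. Triangular Gaussian matrices were studied by Viswanath and Trefethen (1998) and Dykema and Haagerup (2004). We need non-Gaussian, non-centered entries and control of singular vectors, so we argue directly.

Our estimator borrows the use of an independent replicate as an instrument (see Angrist and Krueger, 1995). Our lower bound adapts the van Trees argument (Gill and Levit, 1995).

## 3 Staircase Random Matrices

Fix $\kappa\ge2$ and $\sigma>0$. We impose the following conditions on the shifts and the arrivals.

**(S)** The $Z_{tj}$ with $t\le b_j$ are iid with mean 1, variance $\sigma^2$ and values in $[1/\kappa,\kappa]$. Also $w_j\in[1/\kappa,\kappa]$.

**(R)** If $r<1$, then $|b_j-j/r|\le\kappa j^{3/4}$ for all $j$. If $r=1$, then $b_j=j$.

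Condition (R) covers regular arrivals. For large $\kappa$ it also holds with high probability when each batch independently brings a new class with probability $r$. Let $m_t$ be the number of classes present in batch $t$. By (S), each of them has $\kappa^{-4}\le m_t\pi_{tj}\le\kappa^4$.

Throughout, $c$ and $C$ are positive constants that depend only on $r$, $\kappa$, $\sigma$, a failure probability $\delta$, and the anchor mass $\gamma$ introduced below. We write $\|\cdot\|$ for the Euclidean and operator norms, and $v_{\ge i}$, $v_{<i}$ for subvectors. For $r<1$ put
$$p=\frac1{1-r}.$$

**Proposition 1.** *Assume (S) and (R). Each statement below holds with probability at least $1-\delta$.*

*(a) If $r<1$, then for all $v\in\mathbb R^M$ and all $i$,*
$$\|v_{\ge i}\|^2\le \frac CM\Big(\frac Mi\Big)^p\|Zv\|^2 .$$

*(b) If $r=1$, $M\ge C$, and $k\in[\sqrt M,M]$ is odd, then for a constant $C_*\ge1$, all $v$ and all $i\ge k$,*
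$$\|v_{\ge i}\|^2\le C\Big(\frac ki\Big)^4\Big(\|v_{<k}\|^2+\frac{e^{C_*M/k}}M\|Zv\|^2\Big).$$

**Proposition 2.** *Assume (S) and (R), with $M\ge4$ and $1\le k\le M/2$. With probability at least $1-\delta$, at least $k/2$ eigenvalues of $Z^\top Z$ are at most*
$$CM(k/M)^p\quad\text{if }r<1,\qquad Cke^{-cM/k}\quad\text{if }r=1.$$
*If $r<1$ and $k=1$, then on the same event some $v$ has $v_1=1$ and $\|Zv\|^2\le CM^{1-p}$.*

For $r<1$, the $k$th smallest eigenvalue thus has order $M(k/M)^p$, whatever the law of the fluctuations.

The exponent has a simple source. Since class $j$ arrived, $s_j=b_j-j\approx j/(p-1)$ batches have brought no new class. Not knowing class $j$ inflates the variance of each newer class by a factor of about $1+1/s_j$. The product of these factors over $j>i$ is about $(M/i)^{p-1}$. Both propositions are proved in the appendix.

## 4 Class Proportion Estimation

### 4.1 Identifiability Condition

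Let $\mathcal C$ be a known family of sets with VC dimension at most $V$, where $V\ge1$. We use a quantitative form of condition (B) of Sanderson and Scott (2014).

**(B$_\gamma$)** There are disjoint sets $A_1,\dots,A_M\in\mathcal C$ with $P_j(A_j)\ge\gamma$ and $P_i(A_j)=0$ for $i\ne j$.

The anchor sets $A_j$ are unknown, and outside them the classes may overlap arbitrarily. The learner knows the arrival times and the constants $r,\kappa,\sigma,\gamma$. We make the usual measurability assumptions on VC classes.

### 4.2 An Estimator That Uses No Labels

Since $F_t(A_j)=\pi_{tj}P_j(A_j)$, the anchors reveal the proportions up to one unknown factor per class. The factors are determined by the fact that the proportions sum to one in every batch. Sanderson and Scott use this constraint once, for their anomaly class. We solve all $T$ constraints jointly.

Put
$$\eta=\sqrt{MV\log n/n},\qquad\lambda=M\eta^2 .$$
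If $\eta$ exceeds a small constant $\eta_0$, return any probability vector and any classifier, since the bounds below are then trivial. Otherwise split each batch into four equal parts, with empirical distributions $\widehat F^{(1)}_t,\dots,\widehat F^{(4)}_t$.

*Finding anchors.* Call $S\in\mathcal C$ a *candidate* for class $j$ if
$$\widehat F^{(1)}_{b_j+1}(S)=0\qquad\text{and}\qquad \widehat F^{(1)}_{b_j}(S)\ge\frac{\gamma}{2\kappa^4m_{b_j}},$$
omitting the first requirement when $j=M$. Its *score* is $\widehat F^{(1)}_1(S)/\widehat F^{(1)}_{b_j}(S)$. Choose disjoint candidates $\widehat A_1,\dots,\widehat A_M$ to minimize the maximum over $j$ of the score of $\widehat A_j$ divided by the least score of any candidate for $j$.

*Solving the system.* Define
$$D_k=\frac1M\Big(\frac Mk\Big)^p\quad(r<1),\qquad D_k=\frac{e^{C_*M/k}}M\quad(r=1).$$
Let $k$ be the least positive integer, odd if $r=1$, with $\lambda D_k\le c_0$ for a small constant $c_0$. Write $D=D_k$. Let $W$ be diagonal, with $W_{jj}=1/D$ for $j<k$ and $W_{jj}=0$ otherwise. Set
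$$\widehat G_{tj}=m_t\widehat F^{(2)}_t(\widehat A_j),\qquad \widehat G'_{tj}=m_t\widehat F^{(3)}_t(\widehat A_j),\qquad L=(\widehat G^\top\widehat G'+W)^{-1}\widehat G^\top .$$
The penalty $W$ acts only on the newest classes, which the data cannot resolve. The two independent copies prevent the bias that noisy coefficients cause in least squares.

For a set $S$, let $\widehat y(S)_t=m_t\widehat F_t^{(4)}(S)$. We estimate $\pi_jP_j(S)$ and $\pi_j$ by
$$\widehat\mu_j(S)=\widehat F_1^{(1)}(\widehat A_j)\,\big(L\widehat y(S)\big)_j,\qquad \widehat\pi_j=\widehat\mu_j(\mathcal X).$$
If any step is undefined, the output is arbitrary.

Let $\bar\rho=\rho_r\big(M,\,n/(V\log n)\big)$, multiplied by $\log(eM)$ when $r=1/2$.

**Theorem 1.** *Under (S), (R) and (B$_\gamma$), with probability at least $1-\delta$,*
$$\|\widehat\pi-\pi\|_1\le C\bar\rho .$$

The proof is in Appendix D.

### 4.3 A Matching Lower Bound

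For lower bounds we assume that $\gamma\le1/4$, that $\mathcal X$ has at least $M+2$ points, and that $\mathcal C$ contains the singletons.

**Theorem 2.** *Assume (S) and (R), and let $n\ge M\ge C$. For every estimator there are popularities $w_j$ and distributions $P_j$ satisfying (B$_\gamma$) such that, with probability at least $1/2$,*
$$\|\widehat\pi-\pi\|_1\ge c\,\rho_r(M,n).$$
*This holds even if the estimator is given $Z$ and the distributions of the oldest half of the classes.*

*Proof.* Let $M'=\lfloor M/2\rfloor$, and let $Z'$ consist of the first $M'$ columns of $Z$. Let $\beta_j$ be iid with density $30x^2(1-x)^2$ on $[0,1]$, which has finite Fisher information. For $h\in(0,1]$, take $w_j=1+h\beta_j$ if $j\le M'$, and $w_j=1$ otherwise. With distinct points $o,x_1,\dots,x_M$, put
$$P_j(\{x_j\})=\frac1{2w_j},\qquad P_j(\{o\})=1-\frac1{2w_j}.$$

Then $F_t(\{x_j\})=Z_{tj}/(2(Zw)_t)$. Given $Z$, batch $t$ depends on $w$ only through the probability $\sum_jZ_{tj}/(2(Zw)_t)\in[1/4,1/2]$ of avoiding $o$. Every batch containing a class $j\le M'$ has $(Zw)_t\ge M/(2\kappa)$. So the joint density $q$ of $(w_1,\dots,w_{M'})$ and the data satisfies
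$$J:=\mathbb E\big[\nabla_w\log q\,(\nabla_w\log q)^\top\mid Z\big]\preceq \frac{Cn}{M^2}Z'^\top Z'+\frac C{h^2}I .$$

Choose $k$ and $h$ as follows.

- If $r\le1/2$, take $k=\lfloor M'/2\rfloor$ and $h^2=M/n$.
- If $1/2<r<1$, take $k=\lceil (M'/4)(M/n)^{1-r}\rceil$ and $h^2=\min\{1,(M/n)(M/k)^p\}$.
- If $r=1$, take $k=\lfloor cM/\log(en/M)\rfloor$ and $h=1$.

In each case $kh/M\ge c\rho_r(M,n)$. By Proposition 2, with probability at least $3/4$, the matrix $Z'^\top Z'$ has $d=\lceil k/2\rceil$ eigenvalues below $CM^2/(nh^2)$. Let $Q$ project onto their eigenvectors, so that $\operatorname{tr}(QJ)\le Cd/h^2$.

For any estimator $\widehat w$ and any $a>0$, consider the vector field
$$\phi(w)=\frac{Q(w-\widehat w)}{\max\{a,\|Q(w-\widehat w)\|\}} .$$
Its length is at most 1. Its divergence is nonnegative, and equals $d/a$ where $\|Q(w-\widehat w)\|<a$. Since $q$ vanishes on the boundary of the cube, integration by parts gives, conditionally on $Z$,
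$$\frac da\Pr\big(\|w-\widehat w\|<a\big)\le\mathbb E\operatorname{div}\phi=-\mathbb E\langle\phi,Q\nabla_w\log q\rangle\le\sqrt{\operatorname{tr}(QJ)} .$$
Take $a=ch\sqrt d$. Then $\|w-\widehat w\|^2\ge ckh^2$ with overall probability at least $1/2$. If $\widehat w$ has entries in $[1,1+h]$, this implies $\|w-\widehat w\|_1\ge ckh$.

Finally,
$$w_j=\frac{\pi_j\sum_{i>M'}Z_{1i}}{Z_{1j}\sum_{i>M'}\pi_i},\qquad \sum_{i>M'}\pi_i\ge c.$$
Substituting $\widehat\pi$ and clipping to $[1,1+h]$ gives an estimator with $\|\widehat w-w\|_1\le CM\|\widehat\pi-\pi\|_1$. The claim therefore holds on average over the prior, and hence for some fixed $w$. ∎

The arrival batches by themselves form an instance with $r=1$, which gives the following.

**Corollary 1.** *Let $C\le M\le n\le e^{\sqrt M}$. For every $r$, any estimator that uses only the arrival batches has, on some instance, error at least $c/\log(en/M)$ with probability at least $1/2$.*

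This covers any scheme that applies a one-anomaly method at each arrival and carries the estimated classes forward. Polynomial rates come from the batches in which nothing new appears.

## 5 Anomaly Rejection

A classifier $f:\mathcal X\to\{1,\dots,M\}$ rejects $x$ when $f(x)=1$. Its risk on the current batch, and our estimate of that risk, are
$$R(f)=1-\sum_j\pi_jP_j(f=j),\qquad\widehat R(f)=1-\sum_j\widehat\mu_j(\{f=j\}).$$
We use the multiclass VC dimension of Sanderson and Scott (2014). Thus let $\mathcal F$ be a set of classifiers such that, for each $j$, the sets $\{f=j\}$ have VC dimension at most $V$. Let $\widehat f$ minimize $\widehat R$ over $\mathcal F$. A minimizer exists because $\widehat R$ takes finitely many values.

**Proposition 3.** *Under (S), (R) and (B$_\gamma$), if $\eta\le\eta_0$, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\widehat R(f)-R(f)|\le C\bar\rho .$$

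**Theorem 3.** *Assume (S), (R) and (B$_\gamma$).*

*(a) With probability at least $1-\delta$, $R(\widehat f)\le\inf_{f\in\mathcal F}R(f)+C\bar\rho$.*

*(b) Let $r<1$, $M\ge C$ and $n\le M^{(2-r)/(1-r)}$. There is a class $\mathcal F$ with $V=2$ such that every discrimination rule, on some instance whose Bayes classifier lies in $\mathcal F$, has excess risk at least $c/M$ with probability at least $c$.*

Part (a) follows at once from Proposition 3. The other proofs are in the appendix.

The anomaly class has weight of order $1/M$, so a useful guarantee about rejection requires excess risk below that level. For $1/2\le r<1$, the two parts show that the batch size needed is $M^{(2-r)/(1-r)}$, up to logarithmic factors for fixed $V$.

## 6 Conclusion

Class proportions can be estimated, and anomalies rejected, even when no class has ever been labeled. Proportion estimation keeps the rate of labeled counting exactly when new classes arrive in at most half of the batches. Beyond that point the exponent falls linearly to zero.

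The results have limits. Condition (S) requires bounded, independent fluctuations and comparable popularities. The lower bounds do not address the dependence on $V$, and the classification bound is shown to be tight only at accuracy $1/M$. The anchor search, like empirical risk minimization, is not computationally efficient for general VC classes.

## Appendix

### A. Standard Inequalities

**(I1)** Let $\xi$ have independent centered coordinates of variance $\sigma^2$ and sub-Gaussian norm at most $C$, and let $Q$ be a projection of rank $d$. The Hanson–Wright inequality gives, for $0<\epsilon\le1$,
$$\Pr\big(\big|\|Q\xi\|^2-\sigma^2d\big|>\epsilon\sigma^2d\big)\le2e^{-c\epsilon^2d}.$$
Let $\Xi$ be a matrix with independent entries of this kind. By a net argument, with probability at least $1-2e^{-cd}$, we have $\|Q\Xi u\|^2\ge\sigma^2d\|u\|^2/2$ throughout a fixed subspace of dimension at most $cd$. Also, a matrix with independent, bounded, centered entries and at most $d$ rows and columns has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$. See Vershynin (2018).

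**(I2)** Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le a$. Suppose $\sum\mathbb EY_iY_i^\top$ and $\sum\mathbb EY_i^\top Y_i$ have norm at most $\nu$. Then $\|\sum Y_i\|\le C(\sqrt{\nu u}+au)$ with probability at least $1-(d_1+d_2)e^{-u}$ (Tropp, 2012).

**(I3)** A family of VC dimension $V$ has $L^1$ covers of radius $\epsilon$ and size $(C/\epsilon)^{CV}$ under any probability measure. For $n$ iid points, with probability at least $1-e^{-u}$, all its sets satisfy
$$|\widehat F(S)-F(S)|\le\sqrt{\alpha F(S)}+\alpha,\qquad\alpha=C(V\log n+u)/n.$$
For $N\ge2$ independent points and fixed weights $g$, symmetrization and Sauer's lemma give
$$\mathbb E\sup_S\Big|\sum_ig_i\big(1_S(X_i)-\Pr(X_i\in S)\big)\Big|\le C\|g\|\sqrt{V\log N}.$$
See Boucheron et al. (2005) and Vershynin (2018).

Below, $\mathbb V_j$ is the span of the first $b_j$ coordinates of $\mathbb R^T$, and $\mathbf 1_j$ is their indicator vector. Column $j$ of $Z$ is $z_j=\mathbf 1_j+\xi_j\in\mathbb V_j$. The sequence $s_j=b_j-j$ is nondecreasing.

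### B. Proof of Proposition 1

**Lemma 1.** *Let $b_1<\dots<b_M$ be any positive integers, and let $Z$ be as in (S). Let $I=\{i,\dots,i+m-1\}\subseteq\{1,\dots,M\}$, where $s_i\ge C$ and $m\le c_1s_i$ for a small constant $c_1$. With probability at least $1-C\sum_{j\ge i}e^{-c\sqrt{s_j}}$, every $v$ satisfies*
$$\|v_I\|^2\le\frac C{s_i}\exp\Big\{\sum_{j>i}\Big(\frac1{s_j}+\frac C{s_j^{5/4}}+\frac{Cs_i}{s_j^2}\Big)\Big\}\|Zv\|^2 .$$

*Proof.* We reveal the columns in order and build a matrix $U$ with $U^\top Zv=v_I$. The columns of $U$ will always sum to zero, which removes the means.

Let $Q$ project onto an $s_i$-dimensional subspace of $\mathbb V_i$ orthogonal to $\mathbf 1_i,z_1,\dots,z_{i-1}$. By (I1), $\Gamma=Z_I^\top QZ_I$ has all eigenvalues at least $\sigma^2s_i/2$, except with probability $2e^{-cs_i}$. Start with $U=QZ_I\Gamma^{-1}$. Then $U^\top Z_I$ is the identity, $U^\top z_j=0$ for $j<i$, and $\|U\|^2\le C/s_i$.

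For $j=i+m,\dots,M$, let $Q_j$ project onto a subspace of $\mathbb V_j$ of dimension $d_j=s_j-m$ that is orthogonal to $\mathbf 1_j$, to $z_1,\dots,z_{j-1}$, and to the columns of $U$. Replace $U$ by
$$U-\frac{Q_jz_j\,z_j^\top U}{\|Q_jz_j\|^2}.$$
This makes $U^\top z_j=0$ and preserves the earlier constraints.

For a fixed unit vector $u$, the update multiplies $\|Uu\|^2$ by $1+X_j^2/\|Q_j\xi_j\|^2$, where $X_j=\langle Uu,\xi_j\rangle/\|Uu\|$. By (I1), except with probability $2e^{-c\sqrt{s_j}}$,
$$\frac{\sigma^2}{\|Q_j\xi_j\|^2}\le a_j:=\frac1{d_j-d_j^{3/4}}\le\frac1{s_j}+\frac C{s_j^{5/4}}+\frac{Cs_i}{s_j^2}.$$
Stop the construction if this fails.

Given the past, $X_j$ is centered and sub-Gaussian with variance $\sigma^2$. So the conditional mean of $e^{\tau(X_j^2/\sigma^2-1)}$ is at most $e^{C\tau^2}$ for $0\le\tau\le c$. Since $a_j\le C/s_j$, we may take $\tau=cs_ia_j$. Markov's inequality then gives
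$$\sum_j\frac{a_jX_j^2}{\sigma^2}\le\sum_ja_j+Cs_i\sum_ja_j^2+1,$$
except with probability $e^{-cs_i}$. For small $c_1$, we can take a union bound over a $1/2$-net of $5^m$ unit vectors. This bounds $\|U\|^2$ by the factor in the lemma. ∎

*Proof of (a).* By (R), $s_j=j/(p-1)+O(j^{3/4})$. For $i$ at least a constant $i_0$, the exponent in Lemma 1 is at most $(p-1)\log(M/i)+C$. Hence
$$\|v_I\|^2\le CM^{-1}(M/i)^p\|Zv\|^2 .$$
Partition $\{i_0,\dots,M\}$ into consecutive blocks, where the block starting at $i$ has length $\lfloor c_1s_i\rfloor\asymp i$ and the last may be shorter. For large $i_0$, the failure probabilities sum to at most $\delta$. The blocks grow geometrically, so summing over them proves (a) for $i\ge i_0$.

Cauchy–Schwarz on each block also gives $\sum_{j\ge i_0}|v_j|\le CM^{(p-1)/2}\|Zv\|$. Row $b_j$ involves only the columns $l\ge j$, so
$$|v_j|\le\kappa\|Zv\|+\kappa^2\sum_{l>j}|v_l|.$$
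Applying this at most $i_0$ times gives $|v_j|\le CM^{(p-1)/2}\|Zv\|$ for $j<i_0$, which completes (a).

*Proof of (b).* Now $Z$ is upper triangular. Put $m=k-1$ and $q=\lfloor cm\rfloor$ with $c$ small. Let $\Lambda$ denote $e^{CM/k}/\sqrt M$, where $C$ may increase from line to line.

Fix $i\in\{1+m,1+2m,\dots\}$ with $i\le M$. Let $Z^{(i)}$ be the submatrix whose rows and columns have indices at least $i$. Deleting its first $q$ columns leaves a staircase with every $s_j$ equal to $q$. Lemma 1, summed over at most $CM/q$ blocks, shows that this staircase has least singular value at least $1/\Lambda$.

By interlacing, at most $q$ singular values of $Z^{(i)}$ lie below $1/\Lambda$. Also $\|Z^{(i)}v_{\ge i}\|\le\|Zv\|$. So there is a subspace $\mathbb S$ of dimension at most $q$, determined by $Z^{(i)}$, such that every $v$ has
$$v_{\ge i}=v'+v'',\qquad v'\in\mathbb S,\qquad\|v''\|\le\Lambda\|Zv\| .$$

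Consider the rows $I=\{i-m,\dots,i-1\}$, which are independent of $Z^{(i)}$. Group them into consecutive pairs, and let $Q$ project onto the vectors that sum to zero on each pair. Then $Q$ has rank $m/2$, $Q\,\mathbb EZ_{I,\ge i}=0$, and $\|Q\,\mathbb EZ_{I,I}\|\le1$. By (I1),
$$\|QZ_{I,I}\|\le C\sqrt m,\qquad\|QZ_{I,\ge i}\|\le C\sqrt M,\qquad\|QZ_{I,\ge i}v'\|\ge c\sqrt m\|v'\|\quad(v'\in\mathbb S).$$
Apply $Q$ to the identity $(Zv)_I=Z_{I,I}v_I+Z_{I,\ge i}(v'+v'')$. This yields
$$\|v_{\ge i}\|^2\le C\|v_I\|^2+\Lambda^2\|Zv\|^2. \tag{2}$$

For $i=k$ we have $v_I=v_{<k}$. For larger $i$, substitute $\|v_I\|^2=\|v_{\ge i-m}\|^2-\|v_{\ge i}\|^2$ in (2) to get
$$\|v_{\ge i}\|^2\le(1-c)\|v_{\ge i-m}\|^2+\Lambda^2\|Zv\|^2 .$$
Iterating gives $\|v_{\ge i}\|^2\le Ce^{-ci/k}\|v_{<k}\|^2+C\Lambda^2\|Zv\|^2$ for all $i\ge k$. This implies (b), because $(M/k)^4$ can be absorbed into $\Lambda^2$. The total failure probability is at most $CM^3e^{-c\sqrt k}\le\delta$. ∎

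### C. Proof of Proposition 2

We show that the older columns nearly span the first $k$. For $j\ge k$ let
$$Y_j=\sum_{i\le k}\operatorname{dist}\big(z_i,\operatorname{span}(z_{k+1},\dots,z_j)\big)^2,$$
so that $Y_k\le Ck^2$. For $j>k$, let $Q_j$ project onto the orthogonal complement of $z_{k+1},\dots,z_{j-1}$ in $\mathbb V_j$. The columns of $Z$ are linearly independent, so $Q_j$ has rank $d_j=s_j+k+1$.

Adding $z_j$ multiplies the squared length of a residual with direction $e$ by $1-X^2/N$, where $X=\langle e,z_j\rangle$ and $N=\|Q_jz_j\|^2$. Condition on the past. Then
$$\mathbb EX^2\ge\sigma^2,\qquad\mathbb EX^4\le C(\mathbb EX^2)^2,\qquad\mathbb EN=y_j:=\sigma^2d_j+\|Q_j\mathbf 1_j\|^2,\qquad\operatorname{Var}N\le Cy_j .$$
Two applications of Cauchy–Schwarz give
$$\mathbb E\frac{X^2}N\ge\frac{(\mathbb EX^2)^2}{\mathbb E[X^2N]}\ge g_j:=\frac{\sigma^2}{y_j+C\sqrt{y_j}} .$$
Hence $Y_j\exp(\sum_{k<l\le j}g_l)$ is a supermartingale. With probability at least $1-\delta/2$,
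$$Y_M\le Ck^2\exp\Big(-\sum_{j>k}g_j\Big). \tag{3}$$

It remains to control the means. For $1\le l<j-k$, let $\bar z$ be the average of $z_{j-l},\dots,z_{j-1}$. Then $Q_j\mathbf 1_j=Q_j(\mathbf 1_j-\bar z)$. The norm can only increase if $Q_j$ is replaced by the projection onto the complement of $z_{k+1},\dots,z_{j-l-1}$ in $\mathbb V_j$. That projection has rank $d_j+l$ and is independent of $\bar z$. Therefore
$$\mathbb E\|Q_j\mathbf 1_j\|^2\le b_j-b_{j-l}+\sigma^2(d_j+l)/l. \tag{4}$$

If $r<1$, apply (4) with $l=\lfloor\sqrt j/2\rfloor$ for $j\ge2k+2$. With (R), it gives $1/g_j\le j/(p-1)+e_j$, where $e_j\ge0$ and $\mathbb Ee_j\le C(k+j^{3/4})$. Thus
$$g_j\ge\frac{p-1}j-\frac{Ce_j}{j^2},\qquad\sum_{j\ge2k+2}\frac{\mathbb Ee_j}{j^2}\le C .$$
By Markov's inequality, $\sum g_j\ge(p-1)\log(M/k)-C$ with probability at least $1-\delta/2$.

If $r=1$, then $d_j=k+1$, and (4) with $l=1$ gives $\mathbb E(1/g_j)\le Ck$ for $j\ge k+2$. There are at least $M/4$ such $j$. Markov's inequality and Cauchy–Schwarz give $\sum g_j\ge cM/k$ with probability at least $1-\delta/2$.

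The Gram matrix of the $k$ final residuals has trace $Y_M$, so at least half of its eigenvalues are at most $2Y_M/k$. The combination of residuals with coefficients $u$ equals $Zv$, where $v$ depends linearly on $u$ and $v_{\le k}=u$. Since $\|v\|\ge\|u\|$, the min-max principle transfers the eigenvalue bound to $Z^\top Z$. Together with (3), this proves both claims. ∎

### D. Proof of Theorem 1 and Proposition 3

We use a bounded number of events, each holding with probability at least $1-\delta/10$. The constant $c_0$ is chosen small first, and then $\eta_0$. Small $\eta_0$ ensures $k\le M$. If $r=1$, the assumption $n\le e^{\sqrt M}$ also ensures $k\ge\sqrt M$ and $M\ge C$, and in this case we set $p=4$.

Define
$$\omega_j=\min\{1,(k/j)^{p/2}\},\qquad\Psi=(k-1)+\sqrt{\lambda D}\sum_j\omega_j+M\eta .$$
Note that $\sum\omega_j\ge k$, and that $\sum\omega_j^2\le Ck$ because $p>1$.

Let $S_1,\dots,S_M$ either be the decision regions of some $f\in\mathcal F$ or all equal $\mathcal X$. Steps 1 to 4 show that, uniformly over these choices,
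$$\sum_j|\widehat\mu_j(S_j)-\pi_jP_j(S_j)|\le C\Psi/M. \tag{5}$$
Step 5 shows that $\Psi/M\le C\bar\rho$. Both results follow.

**Step 1: the selected anchors are nearly pure.** Apply (I3) to the first part of every batch, with $\alpha=C\eta^2/M$. Each true anchor is then a candidate.

Let $S$ be any candidate for $j$. Batch $b_j+1$ contains exactly the classes $i>j$, so $\sum_{i>j}P_i(S)\le C\eta^2$. The second requirement on a candidate then forces $P_j(S)\ge c$. Both $F_1(S)$ and $F_{b_j}(S)$ are at least $c/M$, so both are estimated with relative error $O(\eta)$. The score of $S$ is therefore
$$\frac{\pi_j}{\pi_{b_j,j}}\cdot\frac{F_1(S)}{\pi_jP_j(S)}\cdot(1+O(\eta)).$$
The middle factor is at least 1, with equality for $A_j$. Since the $A_j$ are disjoint, it is at most $1+C\eta$ for every $\widehat A_j$. With $a_j=P_j(\widehat A_j)$, we obtain
$$c\le a_j\le1,\qquad\sum_{i\ne j}P_i(\widehat A_j)\le C\eta,\qquad\widehat F_1^{(1)}(\widehat A_j)=\pi_ja_j(1+O(\eta)). \tag{6}$$

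Put $B_{ij}=P_i(\widehat A_j)$ and write $B=\operatorname{diag}(a)+B_0$. The column sums of $B_0$ are at most $C\eta$. Its row sums are at most 1 by disjointness. Thus $\|B_0\|\le C\sqrt\eta$, and $B^{-1}$ has norm at most $C$ on both $\ell_1$ and $\ell_2$.

**Step 2: the system is stable.** Let $G_{tj}=m_tF_t(\widehat A_j)$, $N=\widehat G-G$ and $N'=\widehat G'-G$. By (6), $F_t(\widehat A_j)\le C/m_t$. Since the sets are disjoint, (I2) applies with $a=CM/n$ and $\nu=CM^2/n$. It gives
$$\|N\|,\ \|N'\|\le C\sqrt\lambda .$$

By (1), $G$ equals $Z\operatorname{diag}(w)B$ with its rows rescaled by factors between $c$ and $C$. So Proposition 1 gives, for all $v$ and $j$,
$$\|(Bv)_{\ge j}\|\le C\omega_j\big(\sqrt D\|Gv\|+\|(Bv)_{<k}\|\big).$$
Let $H=\widehat G^\top\widehat G+W$ and $|v|_H^2=v^\top Hv$. The expression in parentheses is at most
$$2\sqrt D|v|_H+C(\sqrt{\lambda D}+\sqrt\eta)\|v\| .$$
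Take $j=1$, use $\|v\|\le C\|Bv\|$, and absorb the small term. We conclude that $H$ is invertible and that
$$\|v\|\le C\sqrt D|v|_H,\qquad\|(Bv)_{\ge j}\|\le C\omega_j\sqrt D|v|_H. \tag{7}$$

Put $K=H^{-1}\widehat G^\top$ and $\Delta=N'-N$. From the definition of $H$,
$$|Ke|_H\le\|e\|,\qquad|H^{-1}Wx|_H\le\|x_{<k}\|/\sqrt D. \tag{8}$$
By (7) and (8), $\|K\Delta\|\le C\sqrt{\lambda D}\le1/2$. Since $\widehat G^\top\widehat G'+W=H(I+K\Delta)$, the matrix $L$ exists and
$$L=(I+K\Delta)^{-1}K=K-K\Delta L .$$
Hence $|Le|_H\le C\|e\|$. By (7), the $j$th rows of $BK$ and $BL$ have norm at most $C\omega_j\sqrt D$.

**Step 3: the error for one set.** For a set $S$, let $P(S)=(P_j(S))_j$, $x(S)=B^{-1}P(S)$ and $y(S)=(m_tF_t(S))_t$. Then $y=Gx$. Direct substitution shows that $v:=Ly-x$ satisfies $v=v^{(1)}+v^{(2)}$, where
$$v^{(1)}=-KN'x,\qquad v^{(2)}=-H^{-1}Wx-K\Delta v .$$
From (7), (8) and $\|K\Delta\|\le1/2$,
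$$\|v\|\le C(\|v^{(1)}\|+\|x_{<k}\|)\le C\|x\|,\qquad\sqrt D|v^{(2)}|_H\le C(\|v^{(1)}\|+\|x_{<k}\|). \tag{9}$$

Let $g$ be the $j$th row of $BK$. Condition on $Z$ and the first two parts of the data. Then $g^\top N'x$ is a sum of independent centered terms, each at most $C\|g\|\|x\|M/n$ in size, with total variance at most $C\|g\|^2\|x\|^2M/n$.

By (I3), applied to the average of the $P_j$, the vectors $P(S)$ for decision regions and for $S=\mathcal X$ have an $\ell_1$ cover of radius $1/M$ and size at most $n^{CV}$. Apply (I2) on the cover, and use $\|N'\|\le C\sqrt\lambda$ for the remainder. For all these sets and all $j$, this gives
$$|(Bv^{(1)}(S))_j|\le C\eta\sqrt D\,\omega_j\,(1+\|P(S)\|). \tag{10}$$

**Step 4: summing over classes.** The distinct nonempty sets among $S_1,\dots,S_M$ form a partition $\mathcal S$ of $\mathcal X$ with at most $M$ cells. For a vector function $u$, write $[u]^2=\sum_{S\in\mathcal S}\|u(S)\|^2$. Then $[P]^2\le M$ and $[P_{<k}]^2\le k$. By (10), $[v^{(1)}]^2\le C\lambda Dk$.

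Let $\bar x=\operatorname{diag}(a)^{-1}P$, so that $x=\bar x-B^{-1}B_0\bar x$. The vectors $B_0\bar x(S)$ are nonnegative. Their sum over $\mathcal S$ has entries at most $C$ and $\ell_1$ norm at most $CM\eta$. Therefore
$$[x_{<k}]^2\le C(k+M\eta),$$
and the left side vanishes if $k=1$.

For any index set $I$, Cauchy–Schwarz gives $\sum_{j\in I}|u_j(S_j)|\le\sqrt{|I|}\,[u_I]$. Apply this to $u=Bv^{(2)}$ on the blocks $[1,k)$, $[k,2k)$, $[2k,4k)$, and so on. By (7), (9) and $p>1$,
$$\sum_j|(Bv^{(2)}(S_j))_j|\le C\sqrt k\,\big([v^{(1)}]+[x_{<k}]\big)\le C\Psi .$$
By (10) and $\|P(S)\|\le\sqrt M$, the same bound holds for $v^{(1)}$.

Now $a_j(Ly)_j=P_j(S)+(Bv)_j-(B_0(x+v))_j$. With (6), this gives
$$|\widehat\mu_j(S)-\pi_jP_j(S)|\le\frac CM\Big(\eta+|(Bv)_j|+|(B_0(x+v))_j|+|(L(\widehat y-y))_j|\Big).$$
Take $S=S_j$ and sum over $j$. The first two terms in parentheses contribute at most $C\Psi$. By the bound on the column sums of $B_0$, the third contributes at most
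$$C\eta\sum_l\max_{S\in\mathcal S}|(x+v)_l(S)|\le C\eta\sqrt M\,[x+v]\le CM\eta .$$

For the fourth term, condition on $Z$ and the first three parts of the data. Let $L_j$ be row $j$ of $L$. By (I3), the supremum of the term over the decision regions for class $j$ has mean at most $C\sqrt\lambda\|L_j\|$, and the term vanishes for $S=\mathcal X$. Since $B^{-1}$ is bounded on $\ell_1$,
$$\sum_j\|L_j\|\le C\sum_j\|(BL)_j\|\le C\sqrt D\sum_j\omega_j .$$
Markov's inequality bounds this contribution by $C\Psi$, and (5) follows.

**Step 5: the size of $\Psi$.** For $r<1$, the choice of $k$ gives
$$k-1\le CM\eta^{2/p},\qquad\sqrt{\lambda D}\sum_j\omega_j=\eta\sum_j\Big(\frac M{\max\{j,k\}}\Big)^{p/2}.$$

- If $r<1/2$, then $p<2$ and $\Psi\le CM\eta$.
- If $r=1/2$, then $\Psi\le CM\eta\log(eM)$.
- If $1/2<r<1$, then $p>2$ and the second quantity is at most $Ck\eta(M/k)^{p/2}$. When $\eta^2M^p\le c_0$, we have $k=1$ and $\Psi\le C\eta M^{p/2}$. Otherwise $\Psi\le CM\eta^{2/p}$. In both cases $\Psi/M\le C\min\{\eta^{2/p},\eta M^{p/2-1}\}$.

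For $r=1$ we have $\sum\omega_j\le Ck$ and $k\le CM/\log(1/\eta)$, so $\Psi/M\le C/\log(1/\eta)$. In every case $\Psi/M\le C\bar\rho$. ∎

### E. Proof of Theorem 3(b)

Use $M'$, $Z'$ and the $\beta_j$ from the proof of Theorem 2. Take all $w_j=1$ and distinct points $o,o',x_1,\dots,x_M$. Give $P_j$ mass $1/2$ at $x_j$, mass $u_j$ at $o$, and the remaining mass at $o'$. With $\epsilon_0=1/(4\kappa^4)$, set
$$u_1=\beta_1/2,\qquad u_j=\epsilon_0\beta_j\ \ (2\le j\le M'),\qquad u_j=\epsilon_0\ \ (M'<j<M),\qquad u_M=\kappa^2\epsilon_0 .$$
Let $\mathcal F$ consist of the classifiers with $f(x_j)=j$ that are arbitrary at $o$ and $o'$ and fixed elsewhere. It contains a Bayes classifier and has $V=2$.

Among the old classes, class $M$ has the largest weight at $o$. So it is optimal to reject $o$ when $u_1$ exceeds
$$\tau=Z_{1M}u_M/Z_{11}\in[\epsilon_0,1/4],$$
and not to reject when $u_1<\tau$. The wrong decision costs at least $c|u_1-\tau|/M$.

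Apply Propositions 1(a) and 2 to $Z'$. With probability at least $1/2$, there is a vector $v$ supported on $\{1,\dots,M'\}$ with
$$v_1=1,\qquad\|Zv\|^2\le CM^{1-p},\qquad\|v\|\le C .$$
Fix such a $Z$, and compare the laws of the data given $u_1=\tau-s$ and given $u_1=\tau+s$.

The prior has finite Fisher information, so shifting the other coordinates by $2sv$ changes their law by at most $Cs$ in total variation. We can therefore couple the two parameter vectors so that they differ by exactly $2sv$, except with probability $Cs$. Every affected batch gives mass at least $c$ to each of $o$ and $o'$. When the coupling succeeds, the Kullback–Leibler divergence between the data laws is thus at most
$$Cns^2\|Zv\|^2/M^2\le Cs^2,$$
because $n\le M^{1+p}$.

Hence, for a small constant $c\le\epsilon_0/4$ and all $s\in[c,2c]$, the two laws are within $1/2$ in total variation. The two probabilities of a wrong decision at $o$ then sum to at least $1/2$. The density of $u_1$ is bounded below on $[\epsilon_0/2,3/8]$. Integrating over $s$ and $Z$ shows that the excess risk is at least $c/M$ with probability at least $c$. This holds on average over the prior, and hence for some fixed instance. ∎
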